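\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\def\bfx{{\mathbf x}}
\def\bfy{{\mathbf y}}
\def\bfz{{\mathbf z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\title{Sparse Recovery on 3-Connected Graphs: Asymptotically Optimal Measurements for a Single Fault and for Random Binary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse recovery with graph constraints, a measurement is the sum of the values on a connected set of nodes. Locating one non-zero value among $n$ nodes takes $\lceil\log_2(n+1)\rceil$ non-adaptive measurements on the complete graph and $\lceil n/2\rceil$ on a ring. We prove that $(1+o(1))\log_2 n$ measurements suffice on every 3-connected graph. For an arbitrary connected graph, we bound the excess over $\log_2 n$ in terms of the number of hubs needed to reach all nodes. We then consider binary signals with a uniformly random support of size $k\le n^{1-\delta}$, for fixed $\delta>0$, under Gaussian noise of fixed variance. Here every 3-connected graph has the same first-order recovery threshold as the complete graph. Worst-case recovery of 2-sparse vectors is different: some 3-connected graphs need at least $(\log n)^{4/3-o(1)}$ measurements.
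\end{abstract}

\section{Introduction}\label{sec:intro}

Network tomography locates a few faulty elements of a network from aggregate measurements. Since a probe has to travel along links, only a connected set of elements can be aggregated. Wang, Xu, Mallada and Tang \cite{WXMT11,WXMT12} formulated this as sparse recovery with graph constraints. They asked for the least number $M^G_{k,n}$ of measurements that identify all $k$-sparse vectors on an $n$-node graph $G$, and compared it with the value $M^C_{k,n}$ for the complete graph.

The most studied case is a single fault, $k=1$. It is the problem of failure localization in optical networks \cite{HPWYC07,TWHR11,TRH13}, and it is R\'enyi's separating system problem \cite{Renyi61} restricted to connected sets. The complete graph needs about $\log_2 n$ measurements, whereas a ring needs $\lceil n/2\rceil$ \cite{HPWYC07,TWHR11}. The leading term $\log_2 n$ has been attained for particular families, including the links of complete networks and grids \cite{TWHR11,TRH13} and the nodes of sufficiently dense random graphs \cite{LS24}.

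General bounds are much weaker. For a graph of radius $R$, the algorithm of \cite{WXMT11} uses $O(R\log n)$ measurements. Biniaz et al.\ \cite{Biniaz25} separate the nodes with $R+2\log_2 n+1$ connected sets. The radius can be linear in $n$ even when $G$ is 3-connected. Other bounds rest on mixing times \cite{CKMS10,XMT11}, edge expansion \cite{SW18} or disjoint spanning trees \cite{HPWYC07}, and lose at least a constant factor. We show that 3-connectivity alone is enough to match the complete graph, including the leading constant.

Our results are as follows.

\noindent{\bf (1)} Every 3-connected graph has $M^G_{1,n}=(1+o(1))\log_2 n$, with no condition on degrees, diameter or expansion. The ring shows that 2-connectivity is not enough. This is an existence result, since one step is not shown to take polynomial time. (Section \ref{sec:three})

\noindent{\bf (2)} If the nodes of a connected graph can be divided into $h$ groups that each have a hub, then $M^G_{1,n}\le\log_2 n+O(h\log(h\log n))$. The method of \cite{WXMT11} gives $O(h\log n)$. For the links of a network with two link-disjoint spanning trees, we obtain exactly $\lceil\log_2(n+1)\rceil$. (Sections \ref{sec:algo} and \ref{sec:trees})

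\noindent{\bf (3)} For binary signals with a uniformly random support of size $k\le n^{1-\delta}$ and Gaussian noise of fixed variance, all 3-connected graphs have the same recovery threshold to first order. (Section \ref{sec:noise})

\noindent{\bf (4)} Result (1) does not extend to worst-case recovery with $k=2$. The ratio $M^G_{2,n}/M^C_{2,n}$ is unbounded over 3-connected graphs. (Section \ref{sec:three})

Section \ref{sec:model} fixes the model and the notation.

\section{Model and Problem Formulation}\label{sec:model}

Let $G=(V,E)$ be a connected graph with $n\ge4$ nodes, and let $\bfx\in\mathbb R^V$ be unknown. We write $G_S$ for the subgraph induced by $S$, and call a non-empty set $S$ \emph{connected} if $G_S$ is connected. A \emph{neighbor} of $S$ is a node outside $S$ that is adjacent to a node of $S$. The graph is \emph{3-connected} if deleting at most two nodes never disconnects it. Logarithms are to base 2. We use the model of \cite{WXMT11}.

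\noindent{\bf (A1)}: The feasible measurements are the connected sets.

\noindent{\bf (A2)}: Measuring $S$ returns $\sum_{v\in S}x_v$.

All measurements are chosen in advance. Thus $\bfy=A\bfx$, where each row of $A$ is the indicator of a connected set. $M^G_{k,n}$ is the least number of rows for which $A$ is injective on vectors with at most $k$ non-zero entries. For $k=1$ this says that the columns of $A$ are distinct and non-zero, so
\begin{equation}\label{eqn:lower}
M^G_{1,n}\ge M^C_{1,n}=\lceil\log(n+1)\rceil .
\end{equation}
Any list of measurements divides $V$ into \emph{classes} of nodes with equal columns.

As in \cite{WXMT11}, a connected set $H$ is a \emph{hub} for $U$ if every node of $U$ is a neighbor of $H$. Then $H\cup U'$ is feasible for every $U'\subseteq U$. A \emph{hub cover} is a partition of $V$ into parts that each have a hub, and $h(G)$ is the least number of parts. An $r$-partition in the sense of \cite{WXMT11} is a hub cover with $r$ parts in which the hub of each part is its complement.

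Let $g(G)$ be the least $g\ge3$ such that any $g$ nodes include three with a common hub. By the pigeonhole principle, $g(G)\le2h(G)+1$. If $G$ is 3-connected, then $g(G)\le4$. Indeed, by Menger's theorem any node is joined to any three others by paths that share only their first node, and deleting the three last nodes leaves a hub.

\begin{table}
\caption{Notation}
\centering
\begin{tabular}{|c|p{6.6cm}|}
\hline
$M^G_{k,n}$ & Least number of measurements for $k$-sparse vectors on $G$\\ \hline
$M^C_{k,n}$ & The same number for the complete graph\\ \hline
$h(G)$ & Least number of parts in a hub cover\\ \hline
$g(G)$ & Least $g\ge 3$ such that any $g$ nodes include three with a common hub\\ \hline
$w(S)$ & Total weight of $S$ under node weights $w$\\ \hline
\end{tabular}
\end{table}

We study two questions.
\begin{itemize}
\item How much connectivity makes (\ref{eqn:lower}) asymptotically tight?
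\item Does the answer persist with several faults and noise?
\end{itemize}

\section{Sparse Recovery over Special Graphs}\label{sec:special}

To approach (\ref{eqn:lower}), we want each measurement to halve all current classes at once. Two examples show how connected sets can do this.

\subsection{Networks with two link-disjoint spanning trees}\label{sec:trees}

When the unknowns sit on the links of a network, $G$ is the line graph of the network \cite{WXMT12}. Every link set that contains a spanning tree is then feasible.

\begin{theorem}\label{thm:trees}
If $G$ is the line graph of a network with $n$ links and two link-disjoint spanning trees, then $M^G_{1,n}=\lceil\log(n+1)\rceil$.
\end{theorem}

\begin{proof}
Add a dummy element that is never measured. Suppose that each class has at most $2^t$ elements, counting the dummy, where $t\ge1$. The average of the two trees lies in the spanning tree polytope and has sum at most $2^{t-1}$ on each class. The intersection of two matroid polytopes is integral \cite{Edmonds70}, so some spanning tree has at most $2^{t-1}$ links in each class.

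Add links to this tree until, in each class, either $2^{t-1}$ links or all links are taken. Measuring the resulting set leaves classes of at most $2^{t-1}$ elements. After $\lceil\log(n+1)\rceil$ steps all classes are singletons, and only the dummy has a zero column.
\end{proof}

Under the same hypothesis, \cite{HPWYC07} gives $O(\log n)$. The proof above depends on the matroid structure of link sets, which is not available for nodes.

\subsection{The square of a ring}\label{sec:ring4}

Let $\mathcal G^4$ be the ring with additional links between nodes at distance two. The construction in \cite{WXMT11} uses the odd nodes as a hub for the even nodes, and conversely. It takes about $2\log n$ measurements for $k=1$, because half of the nodes serve as the hub each time.

There is a more economical choice. Always measure two consecutive nodes out of every $\ell$. In each stretch between two such pairs, measure either the odd nodes or the even nodes. Every choice gives a connected set, and different stretches can be decided independently. The nodes that provide connectivity now also carry information. We next find a similar structure in general graphs.

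\section{Sparse Recovery over General Graphs}\label{sec:general}

The construction has two phases. The first uses about $\log n$ measurements to make every class small. The second uses a hub cover to resolve the small classes.

\subsection{Switch Systems}\label{sec:switch}

\begin{defi}[switch system]
A \textbf{switch system} is a partition of $V$ into a non-empty \emph{core} $X$ and \emph{cells} $Q_1,Q_2,\dots$, with each cell $Q_j$ divided into two possibly empty \emph{sides} $Q_j^0$ and $Q_j^1$. Every union of $X$ with one or both sides of each cell must be connected.
\end{defi}

\begin{lemma}\label{lem:switch}
There is an absolute constant $c_0$ with the following property. Let $G$ be connected, $g\ge g(G)$, $0<\epsilon\le1/4$ and $W=c_0g\epsilon^{-4}$. For any weights $w:V\to(0,1]$ with $w(V)\ge W$, there is a switch system with $w(X)\le\epsilon w(V)$ in which every cell has weight at most $W$. It can be found in polynomial time.
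\end{lemma}

The proof is in the Appendix. It builds a backbone of shortest paths. Where a piece of the backbone has a heavy neighborhood, the piece is cheap enough to put in the core. Elsewhere most of the piece can be doubled, and the two copies become the sides of a cell.

\begin{lemma}\label{lem:halve}
Suppose that the cells of a switch system have weight at most $W$. For any family of disjoint sets $C\subseteq V\setminus X$, one feasible measurement splits every $C$ into two parts, each of weight at most $w(C)/2+W$.
\end{lemma}

\begin{proof}
The Beck--Fiala theorem \cite{BF81} states that if each column of a real matrix has $\ell_1$-norm at most $W$, then some signed sum of the columns has $\ell_\infty$-norm at most $2W$. The signs can be found in polynomial time. Apply this to the matrix with entry $w(C\cap Q_j^1)-w(C\cap Q_j^0)$ in row $C$ and column $j$. Measure $X$ together with the side of each cell selected by its sign.
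\end{proof}

\subsection{Measurement Construction for General Graphs}\label{sec:algo}

One switch system cannot distinguish two nodes of the core or two nodes of the same side. We therefore use a sequence of systems. They are built from the finest to the coarsest, with weights that record how often each node has been left in a core. They are then used in the opposite order.

\begin{theorem}\label{thm:general}
For every connected graph $G$, with $h=h(G)$ and $g=g(G)$,
\[
M^G_{1,n}\le\log n+O\big(h\log g+\min\{h\log\log n,\sqrt{h\log n}\}\big).
\]
\end{theorem}

\begin{proof}
We begin with the second phase. Suppose that every class has at most $s$ nodes, and let $N$ be a part of the hub cover, with hub $H$. For each class $C$, number the nodes of $C\cap N$ from 1 upwards. Measure $H$, and for each binary digit measure $H$ together with the nodes of $N$ in whose number this digit is 1.

A node outside $N$ lies in all of these sets or in none. A node of $N$ lies in some but not all, and they reveal its number. Doing this for every part makes all columns distinct and non-zero, at a cost of
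\begin{equation}\label{eqn:finish}
h(\lceil\log(s+1)\rceil+1)
\end{equation}
measurements.

For the first phase fix $\epsilon\le1/4$ and $0<\theta<1$, and let $W=c_0g\epsilon^{-4}$. Start with $w_0\equiv1$. While $w_i(V)>W$, apply Lemma \ref{lem:switch} to $w_i$ to obtain system $i$, with core $X_i$, and put
\[
w_{i+1}(v)=\begin{cases}w_i(v),&v\in X_i,\\ \theta w_i(v),&v\notin X_i.\end{cases}
\]
Then $w_{i+1}(V)\le(\theta+\epsilon)w_i(V)$. Let $q$ be the first index with $w_q(V)\le W$. We use the systems in the order $q-1,\dots,0$, with one of two choices of parameters.

\emph{One measurement per system.} Take $\theta=1/2$ and $\epsilon=1/(4\log n)$, so that $q\le\log n+O(1)$. For system $i$, apply Lemma \ref{lem:halve} with weights $w_i$ to the sets $C\setminus X_i$, where $C$ runs over the current classes. A new class inside $C$ has $w_i$-weight at most
\[
w_i(C\cap X_i)+\tfrac12w_i(C\setminus X_i)+W=w_{i+1}(C)+W.
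\]
By induction the final classes have at most $(q+1)W=O(g\log^5n)$ nodes. With (\ref{eqn:finish}), the total is $\log n+O(h\log g+h\log\log n)$.

\emph{Several measurements per system.} For an integer $b\ge3$ take $\epsilon=2^{-b}$ and $\theta=2\epsilon$, so that $q\le\log n/(b-2)+1$. We show that after system $i$ is used, every class has $w_i$-weight at most $4W$. This holds at the start, for $i=q$.

For system $i$, measure $X_i\cup\bigcup_jQ_j^0$ and $X_i\cup\bigcup_jQ_j^1$. These two sets distinguish the core from all other nodes. For each old class $C$ we have $w_i(C\cap X_i)\le w_{i+1}(C)\le4W$. Now apply Lemma \ref{lem:halve} $b$ times, first to the sets $C\setminus X_i$ and then to the parts obtained so far. Each resulting part has $w_i$-weight at most
\[
2^{-b}w_i(C\setminus X_i)+2W\le\tfrac12w_{i+1}(C)+2W\le4W.
\]

The final classes have at most $4W=O(g2^{4b})$ nodes. With (\ref{eqn:finish}), the total is
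\begin{multline*}
q(b+2)+O(hb+h\log g)\\
\le\log n+O\big((\log n)/b+hb+h\log g\big).
\end{multline*}
Choose $b=\max\{3,\lceil\sqrt{(\log n)/h}\,\rceil\}$.
\end{proof}

Given a hub cover with $h$ parts, we may take $g=2h+1$, and the construction is deterministic and takes polynomial time. In particular, an $r$-partition yields $\log n+O(r\log(r\log n))$ measurements, where the bound of \cite{WXMT11} is about $r\log n$. For $\mathcal G^4$ and the two-dimensional grid, the hubs of \cite{WXMT11} give $\log n+O(\log\log n)$.

The same bound holds for the links of every 3-edge-connected network. Such a network has three spanning trees with no link common to all \cite{Jaeger79}. Each tree is a hub for the links outside it, so $h\le3$.

\subsection{Hub Covers of 3-Connected Graphs}\label{sec:three}

Let $G$ be 3-connected. By Theorem \ref{thm:general}, it remains to prove that $h(G)=o(\log n)$. Covering a fixed fraction of the remaining nodes with each new hub would only give $O(\log n)$. We instead spend a new hub only when it covers almost all remaining nodes. The other nodes are set aside and covered together at the end.

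For $U\subseteq V$, the \emph{reduced graph} $G\langle U\rangle$ joins two nodes of $U$ if $G$ has a path between them with no inner node in $U$. It is connected, and it is the graph obtained by applying the subroutine \textbf{Reduce} of \cite{WXMT11} to all nodes outside $U$. If $D$ is a connected dominating set of $G\langle U\rangle$, then $U\setminus D$ has a hub in $G$. The hub consists of $D$ and the inner nodes of the paths that represent links with an end in $D$.

Let $\Delta$ be a large integer. Start with $U=V$ and repeat the following until $U$ is empty.
\begin{itemize}
\item If some $u\in U$ has at most $\Delta$ neighbors in $G\langle U\rangle$, record them as $F(u)$ and move $u$ from $U$ to a \emph{pool}.
\item Otherwise take a connected dominating set $D$ of $G\langle U\rangle$ with $|D|\le|U|/\sqrt\Delta$. Make $U\setminus D$ a part of the cover, and replace $U$ by $D$.
\end{itemize}
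The set $D$ exists for large $\Delta$. A graph with minimum degree at least $\Delta$ is dominated by at most a fraction $(1+\ln(\Delta+1))/(\Delta+1)$ of its nodes \cite{AS16}. In a connected graph, a dominating set can be made connected by at most tripling its size \cite{DM82}.

The second rule creates at most $2\log n/\log\Delta$ parts. The pool has the following property.

\smallskip
\noindent{\bf (P1)}: If $u$ entered the pool before $v$, then every path from $u$ to $v$ meets $F(u)$.
\smallskip

Indeed, consider $U$ at the time $u$ was moved. The first node after $u$ on the path that lies in $U$ belongs to $F(u)$.

We attach a second small set to each pool node. Fix three nodes of $G$ as \emph{roots}. Any root in the pool is removed from it and becomes a part by itself. For a pool node $u$, a \emph{$u$-pocket} is a non-empty set that avoids $u$ and the roots and has at most two neighbors other than $u$.

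By 3-connectivity, every non-empty set avoiding $u$ and the roots has at least two neighbors in $G-u$. The number of neighbors is a submodular set function. Hence the union of two intersecting $u$-pockets is a $u$-pocket, and the maximal $u$-pockets are disjoint. No $u$-pocket $B$ contains all neighbors of $u$, since at most two nodes would then separate $B\cup\{u\}$ from a root.

If two maximal $u$-pockets together contain all neighbors of $u$, they are uniquely determined. In that case let $F'(u)$ consist of their neighbors other than $u$. Otherwise let $F'(u)=\varnothing$. Then $|F'(u)|\le4$, and the following holds.

\smallskip
\noindent{\bf (P2)}: If two $u$-pockets together contain all neighbors of $u$ and have a common neighbor $y\ne u$, then $y\in F'(u)$.
\smallskip

This is because the two pockets lie in disjoint maximal pockets. The node $y$ is outside at least one of these, and is therefore its neighbor.

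A directed graph with out-degrees at most $\Delta+4$ has a proper coloring with $2\Delta+9$ colors. So the pool splits into $2\Delta+9$ sets $N$, each satisfying
\begin{equation}\label{eqn:color}
N\cap(F(u)\cup F'(u))=\varnothing\quad\text{for all }u\in N.
\end{equation}
Fix one such $N$. By (P1), no two nodes of $N$ are adjacent. We call $u\notin Y$ a \emph{cut node} of $G-Y$ if it has neighbors in two different components of $G-Y-u$.

\begin{lemma}\label{lem:cut}
For every $Y\subseteq N$, at most $5(\Delta|Y|+3)$ nodes of $N\setminus Y$ are cut nodes of $G-Y$.
\end{lemma}

\begin{proof}
Let $K$ be the set of these nodes, and assume $K\ne\varnothing$. Put two nodes of $V\setminus(Y\cup K)$ in the same \emph{region} if they lie in the same component of $G-Y-u$ for every $u\in K$. The neighbors of a region lie in $Y\cup K$. Let $\Phi$ be the bipartite graph that joins each $u\in K$ to the regions containing its neighbors. Each $u\in K$ has degree at least two in $\Phi$.

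The graph $\Phi$ is a forest. Suppose that a cycle passes through $u\in K$ between two regions, and take a neighbor of $u$ in each. The rest of the cycle shows that these two neighbors lie in one component of $G-Y-u$. No other node of $K$ separates them, since both are adjacent to $u$. They therefore lie in the same region, a contradiction.

Mark each region that contains a root or a node of $F(y)$ for some $y\in Y$. At most $\mu=\Delta|Y|+3$ regions are marked. By (P1) and (\ref{eqn:color}), every path between two nodes of $Y$ meets a marked region. Hence a component of an unmarked region has at most one neighbor in $Y$. It has at least three neighbors in total, by 3-connectivity, so it has at least two in $K$. Thus all leaves of $\Phi$ are marked regions.

Suppose that $u\in K$ has degree two in $\Phi$, and that its two regions $B,B'$ are unmarked and also have degree two. Each component of $B$ or $B'$ is then adjacent to $u$ and to exactly one node of $Y$. This node $y$ is the same for all components, because $B\cup B'\cup\{u\}$ is connected and meets no marked region. So $B$ and $B'$ are $u$-pockets, and (P2) gives $y\in F'(u)$. This contradicts (\ref{eqn:color}).

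Hence every $u\in K$ has degree at least three in $\Phi$, or is adjacent to a region of degree at least three, or is adjacent to a marked region of degree at most two. In a forest with at most $\mu$ leaves, the degrees that are at least three sum to at most $3\mu$. Therefore $|K|\le3\mu+2\mu$.
\end{proof}

The next proof adapts the alternating tree argument of Haxell \cite{Haxell95}.

\begin{lemma}\label{lem:exchange}
Let $f=5\Delta+16$. The set $N$ can be divided into $2f$ sets, each with a connected complement in $G$.
\end{lemma}

\begin{proof}
Consider pairs $x=(u,j)$ with $u\in N$ and $1\le j\le2f$. For a set $P$ of pairs, write $P_j=\{u:(u,j)\in P\}$. Call $(u,j)$ \emph{free from} $P$ if $u\notin P_j$ and $u$ is not a cut node of $G-P_j$. Since no neighbor of $u$ lies in $N$, we have three facts.
\begin{enumerate}
\item[(i)] A pair that is free from $P$ is free from every subset of $P$.
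\item[(ii)] At most $f|P|$ pairs are not free from $P$.
\item[(iii)] If $x$ is free from $P$ and $x'$ is free from $P\cup\{x\}$, then $x$ is free from $P\cup\{x'\}$.
\end{enumerate}
Fact (ii) follows from Lemma \ref{lem:cut} and the absence of cut nodes in $G$. For (iii) only the case $x=(u,j)$, $x'=(u',j)$ matters. There, a path in $G-P_j-u$ between two neighbors of $u$ can be rerouted around $u'$.

Call $P$ \emph{valid} if it uses no node twice and every $G-P_j$ is connected. Validity is preserved by deleting a pair, and by adding a free pair whose node is unused. Suppose that a valid set of maximum size omits a node $u_0$. From now on $P$ ranges over the valid sets of maximum size that omit $u_0$.

A \emph{chain} for $P$ consists of pairs $x_1,\dots,x_t$ and disjoint sets $B_1,\dots,B_t\subseteq P$, where $t\ge0$ and only $B_t$ may be empty. For each $i$ we require that
\begin{enumerate}
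\item[(a)] the node of $x_i$ is $u_0$ or is used by $B_1\cup\dots\cup B_{i-1}$, and
\item[(b)] $x_i$ is free from $E_i=(P\setminus B_i)\cup\{x_1,\dots,x_{i-1}\}$.
\end{enumerate}
There are finitely many chains. Choose $P$ and a chain for which $(|B_1|,\dots,|B_t|,\infty)$ is lexicographically smallest.

Let $B=\bigcup_iB_i$. If $t=0$ or $B_t\ne\varnothing$, then $|B|\ge t$. The number of pairs allowed as $x_{t+1}$ by (a) is $2f(|B|+1)>f(|B|+t)$. By (ii), one of them is free from $B\cup\{x_1,\dots,x_t\}$. Taking $B_{t+1}=P\setminus B$ gives a lexicographically smaller chain.

Hence $t\ge1$ and $B_t=\varnothing$, so $x_t$ is free from $P\cup\{x_1,\dots,x_{t-1}\}$. Its node is not $u_0$, since $P$ has maximum size. It is therefore the node of some $z\in B_i$ with $i<t$. The set $P'=(P\setminus\{z\})\cup\{x_t\}$ is valid and uses the same nodes as $P$. By (i) and (iii), $x_l$ is free from $E_l\cup\{x_t\}$ for every $l\le i$. Thus $x_1,\dots,x_i$ and $B_1,\dots,B_{i-1},B_i\setminus\{z\}$ form a chain for $P'$. It is lexicographically smaller, a contradiction.
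\end{proof}

Each set in Lemma \ref{lem:exchange} has its complement as a hub, because no two nodes of $N$ are adjacent. Altogether,
\[
h(G)\le3+(2\Delta+9)(10\Delta+32)+\frac{2\log n}{\log\Delta}.
\]
For large $n$ we take $\Delta=\lceil(\log n)^{1/3}\rceil$ and obtain the following.

\begin{theorem}\label{thm:hub}
Every 3-connected graph with $n$ nodes has a hub cover with $O(\log n/\log\log n)$ parts.
\end{theorem}

Since $g(G)\le4$, Theorems \ref{thm:general} and \ref{thm:hub} together with (\ref{eqn:lower}) give our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every 3-connected graph $G$ with $n$ nodes satisfies
\[
\lceil\log(n+1)\rceil\le M^G_{1,n}\le\Big(1+\frac{c}{\sqrt{\log\log n}}\Big)\log n.
\]
\end{theorem}

Theorem \ref{thm:main} also holds for group testing with one defective node, which likewise requires distinct non-zero columns. As the connectivity rises from two to three, the worst case drops from linear in $n$ to $(1+o(1))M^C_{1,n}$. Higher connectivity cannot improve the leading term.

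The next result shows that Theorem \ref{thm:hub} has the optimal order. Since $M^C_{2,n}=O(\log n)$, it also shows that Theorem \ref{thm:main} has no analogue for $k=2$.

\begin{prop}\label{prop:limit}
For infinitely many $n$ there is a 3-connected graph $G$ with $n$ nodes such that $h(G)=\Omega(\log n/\log\log n)$ and $M^G_{2,n}=\Omega((\log n/\log\log n)^{4/3})$.
\end{prop}

The construction and the proof are in the Appendix.

\section{Sparse Recovery with Noise}\label{sec:noise}

The lower bound in Proposition \ref{prop:limit} uses specially placed faults. For randomly placed faults, 3-connected graphs match the complete graph again, even with noise. Let $\bfx$ be the indicator of a uniformly random $k$-element set $T\subseteq V$, and let
\[
\bfy=A\bfx+\bfz,
\]
where the $z_i$ are independent Gaussian variables with mean zero and fixed variance $\sigma^2>0$. Define
\[
I_k=\max_{0\le p\le1}I(\xi;\xi+z_1),\qquad\xi\sim\mathrm{Binomial}(k,p),
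\]
where $I$ is mutual information in bits and $\xi$ is independent of $z_1$.

\begin{theorem}\label{thm:noise}
Fix $\eta,\delta\in(0,1)$ and let $n\to\infty$. Put
\[
m^*=\begin{cases}
k\log n/I_k,&k\text{ fixed},\\
2k\log(n/k)/\log k,&k\to\infty,\ k\le n^{1-\delta}.
\end{cases}
\]
On every 3-connected graph with $n$ nodes, at most $(1+\eta)m^*$ feasible measurements suffice to recover $T$ exactly with probability $1-o(1)$. For every 0-1 matrix with at most $(1-\eta)m^*$ rows, feasible or not, every decoder fails with probability at least $\eta-o(1)$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Without graph constraints, the threshold for fixed $k$ goes back to Malyutov \cite{Malyutov78}, and the one for growing $k$ is the familiar coin-weighing rate. The new point is that connected sets attain them. For fixed $k$ we use a threshold decoder as in \cite{SC17}. We make no claim about decoding time.

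\section{Conclusion}

On 3-connected graphs, the connectivity constraint costs only a factor $1+o(1)$ in two settings. One is worst-case recovery of a single fault. The other is recovery of random binary signals with $k\le n^{1-\delta}$ in Gaussian noise of fixed variance. We do not know whether $\log n+O(1)$ measurements always suffice for a single fault on these graphs. It is also open whether the hub cover of Theorem \ref{thm:hub} can be found in polynomial time. Lemma \ref{lem:exchange} is the only obstacle to an efficient construction in Theorem \ref{thm:main}.

\appendix

\subsection{Proof of Lemma \ref{lem:switch}}

Put $\delta=\epsilon/21$, $a=g/\delta$, $\ell=a/\delta$ and $L=\ell/\delta$. Take $c_0=2\cdot21^4$, so that $W=2L/\delta$. Write $\omega=w(V)$. Give the link $uv$ the length $(w(u)+w(v))/2\le1$, and measure distances with these lengths. The weight of a path is at least its length and at most its length plus one.

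\emph{Step 1: terminals.} Fix a rooted spanning tree $\mathcal T$. While its remaining weight is at least $L$, take a deepest node whose remaining subtree has weight at least $L$. Call this node a \emph{terminal} and cut off its subtree. Finally make the root a terminal. There are at most $2\omega/L$ terminals, and deleting them from $\mathcal T$ leaves components of weight less than $L$.

\emph{Step 2: segments.} Grow a tree $\tau$ from one terminal, joining each further terminal to the current tree by a shortest path $\pi$ of $G$. For each integer $i\ge0$ such that $\pi$ has length at least $(i+1)\ell$, define a \emph{segment}. It consists of the nodes of $\pi$ whose distance from the current tree lies in $[i\ell+3a,(i+1)\ell]$.

Each segment is a subpath of weight between $\ell/2$ and $\ell$, so there are at most $2\omega/\ell$ segments. Any two segments are at distance at least $3a$. On the same path this follows from the triangle inequality. On different paths it holds because the earlier segment belongs to the current tree when the later path is added.

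Outside the segments, $\tau$ has at most one piece of weight at most $4a$ per segment and one piece of weight at most $2\ell$ per terminal. These pieces weigh at most $12\delta\omega$ in total.

For a segment $P$, let $Z(P)$ be the set of nodes within distance $a$ of $P$. These sets are pairwise disjoint. Discard each segment that contains a terminal or the node at which a later path is attached. Such segments weigh at most $4\delta\omega$ in total. Also discard each segment with $w(Z(P))>L$. These weigh at most $\delta\omega$ in total.

Let $X'$ be the set of nodes of $\tau$ outside the surviving segments. It contains all terminals, and $w(X')\le17\delta\omega$. Every node of a surviving segment has degree two in $\tau$. Hence replacing each surviving segment by any path with the same ends gives a connected set containing $X'$.

\emph{Step 3: rails.} Fix a surviving segment $P$ and put $Z=Z(P)$. Let $v_1,\dots,v_t$, in their order along $P$, be the nodes that lie on every path in $G_Z$ between the ends of $P$. The ends themselves are included. For $i<j<l$, the node $v_j$ separates $v_i$ from $v_l$ in $G_Z$. By Menger's theorem, $G_Z$ contains two paths between the ends that share only $v_1,\dots,v_t$. Call them the \emph{rails} of $P$.

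To bound $t$, form $\lfloor t/g\rfloor$ disjoint groups of $g$ consecutive nodes of this list. In each group choose $v_i,v_j,v_l$, with $i<j<l$, that have a common hub $H$ in $G$. Let $D$ be the component of $G_Z-\{v_i,v_l\}$ containing $v_j$.

Suppose that $D$ has no neighbor outside $Z$. Then it is a component of $G-\{v_i,v_l\}$ and so contains $H$. But $H$ then joins $v_i$ to $v_l$ inside $Z$ while avoiding $v_j$, which is impossible. Thus $D$ contains a path from $v_j$ to a node at distance more than $a-1$ from $P$. It follows that $w(D)\ge a/2$.

The sets $D$ of different groups are disjoint. To see this, let $D'$ come from a later triple $v_{i'},v_{j'},v_{l'}$. The node $v_l$ is not in $D$. It is not in $D'$ either, since $v_{i'}$ separates it from $v_{j'}$. If $D$ met $D'$, their union would join $v_j$ to $v_{j'}$ inside $Z$ while avoiding $v_l$, which is again impossible. Therefore
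\[
t\le g\big(1+2w(Z)/a\big)=g+2\delta w(Z).
\]
Add $v_1,\dots,v_t$ to $X'$ for every surviving segment. This adds weight at most $2g\omega/\ell+2\delta\omega\le3\delta\omega$. Outside $X'$, all rails are now pairwise disjoint.

\emph{Step 4: cells.} Delete $X'$ and all rails from $\mathcal T$. By Step 1, each remaining component has weight less than $L$. Assign it to an adjacent deleted node, called its \emph{anchor}. Call a surviving segment \emph{heavy} if the components anchored on its rails outside $X'$ weigh more than $L/\delta$ in total.

The core $X$ consists of $X'$ and both rails of every heavy segment. The two rails of a segment together weigh at most $L$, so $w(X)\le21\delta\omega=\epsilon\omega$.

Each component anchored in $X$ forms a cell with one empty side. Each surviving segment that is not heavy gives a cell with one side per rail. That side consists of the nodes of the rail outside $X$ and the components anchored at these nodes. Every cell has weight at most $L+L/\delta\le W$.

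A union of $X$ with at least one side of every cell consists of $X'$, one or both rails of each surviving segment, and some components together with their anchors. It is connected by Step 2. All steps use only spanning trees, shortest paths and flows. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:limit}}

We iterate a standard construction that attaches a new node to every small subset of a given set; see, e.g., \cite{CGK14}. Let $d$ be large and even. Start with a triangle, the only \emph{triple} of level 0. For each triple $t$ of level $j<d$, create $d$ new nodes, its \emph{children}, and join each to all three nodes of $t$. Any three children of $t$ form a triple of level $j+1$.

The graph arises from $K_4$ by adding nodes with three neighbors, so it is 3-connected. It has $\binom d3^j$ triples of level $j$, and $\log n=\Theta(d\log d)$.

Let $V(t)$ be the set of all nodes created below $t$. Its neighbors lie in $t$, and the sets $V(t)$ of one level are disjoint. A connected set that misses $t$ but meets $V(t)$ must lie inside $V(t)$. For a given connected set, this happens for at most one triple per level.

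\emph{Hub covers.} Suppose that a hub cover has fewer than $d/3$ parts, and fix a hub for each. Let $J(t)$ be the set of parts whose hub meets $t\cup V(t)$. If $t$ has children, four of them lie in one part, and this part belongs to $J(t)$. Its hub misses all four triples formed by these children. For at least one such triple $t'$ it also misses $V(t')$, and so $J(t')\subsetneq J(t)$. Descending $d$ times shows that there are at least $d$ parts, a contradiction. Thus $h(G)\ge d/3$.

\emph{Two faults.} Fix a connected set $S$, and let $p_j$ be the fraction of level-$j$ triples that meet $S$. If $t$ meets $S$, let $\rho(t)$ be the fraction of its children outside $S$. Otherwise let $\rho(t)=0$. If $t$ meets $S$, then at least a fraction $\rho(t)^3-3/d$ of the triples of its children miss $S$. So for $1\le j<d$,
\[
p_{j+1}\le p_j-\mathbb E_j[\rho^3]+4/d,
\]
where $\mathbb E_j$ is the average over level $j$. Summing over $d/2\le j<d$ gives $\sum_j\mathbb E_j[\rho^3]\le3$.

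Choose uniformly a level in this range, a triple of that level, and two distinct children of the triple. By Jensen's inequality, $S$ contains exactly one of the two children with probability at most $2(6/d)^{1/3}+1/d\le4d^{-1/3}$.

Now take $m$ feasible measurements that identify all 2-sparse vectors, and put $\alpha=8d^{-1/3}$. By averaging, there is a level $j\ge d/2$ in which at least half of the triples have two children whose columns differ in at most $\alpha m$ places. Pick one such pair for each of these triples.

The pairs are disjoint. Their column differences must therefore be distinct, since otherwise two 2-sparse vectors would give the same measurements. Counting vectors in $\{0,\pm1\}^m$ with at most $\alpha m$ non-zero entries gives
\[
\frac12\binom d3^{d/2}\le(2e/\alpha)^{\alpha m}.
\]
Hence $m=\Omega(d^{4/3})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:noise}}

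\emph{Lower bound.} Let $S_i$ be the set in row $i$. Then $I(T;\bfy)\le\sum_iI(|S_i\cap T|;y_i)$. For fixed $k$, the law of $|S_i\cap T|$ is within total variation distance $k^2/n$ of a binomial law. By continuity, each term is at most $I_k+o(1)$.

For $k\to\infty$, the variance of $|S_i\cap T|$ is at most $k/4$. Each term is then at most $\frac12\log(1+k/(4\sigma^2))=(\frac12+o(1))\log k$. In both cases the claim follows from Fano's inequality and $\log\binom nk\ge k\log(n/k)$.

\emph{Tools for the upper bound.} It suffices to give a random feasible matrix with a small average error probability.

A connected graph of minimum degree at least three has a spanning tree in which at least a quarter of the nodes are leaves \cite{KW91}. For $|U|\ge4$, the graph $G\langle U\rangle$ has minimum degree at least three by Menger's theorem. The inner nodes of its spanning tree form a connected dominating set, so the leaves have a hub in $G$. Repeating this gives disjoint sets $N_1,\dots,N_r$, some possibly empty, with hubs $H_1,\dots,H_r$. They cover all but $\max\{3,(3/4)^rn\}$ nodes.

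Measuring $H_j$ a total of $t$ times and rounding the average gives $|T\cap H_j|$ with error probability $e^{-\Omega(t)}$. Given this value, measuring $H_j\cup B$ for a uniformly random $B\subseteq N_j$ gives a noisy observation of $|T\cap B|$.

Suppose that $T'$ and $T$ differ in at least $\ell\ge1$ nodes of $N_j$. Then $\zeta=|T\cap B|-|T'\cap B|$ is a shifted symmetric binomial variable with at least $\ell$ trials. Hence
\begin{equation}\label{eqn:beta}
\mathbb E\,e^{-\zeta^2/(8\sigma^2)}\le\beta_\ell:=\min\{\gamma,c_1/\sqrt\ell\},
\end{equation}
where $\gamma<1$ and $c_1$ depend only on $\sigma$. By the Gaussian tail bound, $T'$ fits $t$ such observations at least as well as $T$, in least squares, with probability at most $\beta_\ell^{\,t}$.

\emph{Fixed $k$.} Fix a small $\epsilon>0$. Apply Lemma \ref{lem:switch} with $w\equiv1$ and $g=4$, and take a constant $r$ with $(3/4)^r\le\epsilon$. Call a $k$-set \emph{spread} if it lies in $\bigcup_jN_j$ and meets $k$ different cells. The set $T$ is spread with probability at least $1-2k\epsilon-o(1)$. Fix a spread $T$.

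By symmetry, $I_k$ is attained at some $p\ge1/2$. Take $m=\lceil(1+\eta/2)m^*\rceil$ independent measurements of the following kind. Each contains the core. Independently for each cell, it contains only the first side with probability $1-p$, only the second with probability $1-p$, and both with probability $2p-1$. The entries of $A$ in the columns of any spread set are then independent Bernoulli($p$) variables.

Let $\phi$ be the noise density. For a spread $T'$ and a non-empty $J\subseteq T'$, put
\[
\Lambda(T',J)=\prod_{i=1}^m\frac{\phi\big(y_i-\sum_{v\in T'}A_{iv}\big)}
{\mathbb E_\xi\,\phi\big(y_i-\xi-\sum_{v\in T'\setminus J}A_{iv}\big)},
\]
where $\xi\sim\mathrm{Binomial}(|J|,p)$. Keep $T'$ if $\Lambda(T',J)\ge n^{(1+\eta/4)|J|}$ for all such $J$.

Let $a_1,\dots,a_k$ be the entries of the first row on $T$. By the chain rule, $I_k=\sum_lI(a_l;y_1\mid a_1,\dots,a_{l-1})$. The terms are non-decreasing in $l$, by independence and symmetry. By the law of large numbers, $\frac1m\log\Lambda(T,J)$ converges in probability to the sum of the last $|J|$ terms, which is at least $|J|I_k/k$. So $T$ is kept with probability $1-o(1)$.

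For another spread set $T'$, let $J$ consist of its nodes in cells that miss $T$. The columns in $J$ are independent of $\bfy$ and the other columns of $T'$, taken jointly. If $J\ne\varnothing$, it follows that $\mathbb E\Lambda(T',J)=1$, so $T'$ is kept with probability at most $n^{-(1+\eta/4)|J|}$. There are $O(n^l)$ sets $T'$ with $|J|=l$. Thus, with probability $1-o(1)$, all kept sets lie in the $k$ cells that meet $T$. Their number is then bounded by a constant.

Finally, for each $j\le r$, take $t=\lceil\sqrt{\log n}\,\rceil$ measurements of $H_j$ and $t$ random observations on $N_j$. By (\ref{eqn:beta}), least squares over the kept sets finds every $T\cap N_j$ with probability $1-o(1)$. This costs $o(\log n)$ further measurements. The error probability is at most $2k\epsilon+o(1)$, and $\epsilon$ was arbitrary.

\emph{Growing $k$.} Take $r=\lceil5\log k\rceil$ and $k_j=k|N_j|/n+k/\log^2k$. With probability $1-o(1)$ we have $T\subseteq\bigcup_jN_j$ and, by Chebyshev's inequality, $|T\cap N_j|\le k_j$ for all $j$. Measuring each hub $\lceil\log k\rceil$ times gives all values $|T\cap H_j|$ with probability $1-o(1)$. On $N_j$ take
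\[
m_j=\lceil(2+\eta)k_j\log(n/k)/\log k\rceil
\]
random observations, and apply least squares over its subsets of size at most $k_j$. The total number of measurements is at most $(1+\eta/2+o(1))m^*$.

A wrong subset arises from $T\cap N_j$ by removing some nodes and adding others. Let $\ell\le k_j$ be the larger of these two numbers. The wrong subsets with a given $\ell$ contribute at most
\[
(ek_j/\ell)^\ell(en/\ell)^\ell\,\beta_\ell^{\,m_j}
\]
to the error probability. For $\ell\ge k/\log^5k$, the logarithm of this expression is at most
\[
(1+o(1))k_j\log(n/k)-(1+\eta/2-o(1))k_j\log(n/k).
\]
For smaller $\ell$ it is at most
\[
O(k\log n/\log^5k)-\Omega(k\log n/\log^3k).
\]
Both bounds use $\log(n/k)\ge\delta\log n$, and both are $-\Omega(k/\log^2k)$. The sum over all $\ell$ and $j$ therefore tends to zero. \hfill$\square$

\end{document}
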